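\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Bounding the Number of Records of Dependent Gaussian Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $N_n$ be the number of records among the first $n$ terms of a Gaussian sequence with zero means and unit variances. Suppose that each term has conditional variance at least $\sigma^2=\cos^2\theta$, $0\le\theta<\pi/2$, given its predecessors. Then, almost surely,
\[
\cos^2\theta\le\liminf\frac{N_n}{\log n}\le\limsup\frac{N_n}{\log n}\le 1+\theta\tan\theta .
\]
Both constants are attained, even by sequences whose covariance matrices have all eigenvalues at least $\sigma^2$. As an application, R\'enyi's law $N_n/\log n\to1$ holds in probability for every stationary Gaussian sequence with correlations $r_k\to0$, and almost surely if the sequence is also non-deterministic. If it is non-deterministic and $r_k\sqrt{\log k}\to\gamma\in[0,\infty)$, then $(N_n-\log n)/\sqrt{\log n}$ is asymptotically normal with mean $\gamma$ and variance $1$.
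\end{abstract}

\section{Introduction}

Let $M_n$ be the maximum of $X_1,\dots,X_n$. Call $k$ a record time if $k=1$ or $X_k>M_{k-1}$, and let $N_n$ count the record times up to $n$. For i.i.d.\ variables with a continuous distribution, R\'enyi \cite{Re} proved that
\[
\frac{N_n}{\log n}\to1\ \text{ almost surely},\qquad
\frac{N_n-\log n}{\sqrt{\log n}}\to N(0,1)\ \text{ in distribution}.
\]
His proof rests on the independence of the record indicators, which dependence destroys.

Hartigan \cite{Har} bounds the maximum of dependent Gaussian variables through their innovations. If the variables have unit variance and the innovations have variance at least $\sigma^2$, his bounds place $M_n$, to first order, between $\sigma\sqrt{2\log n}$ and $\sqrt{2\log n}$. He deduces that a purely non-deterministic stationary Gaussian sequence attains the upper value. We ask what the same information says about how often the maximum changes.

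For stationary Gaussian sequences, Haiman \cite{Hai} and Haiman and Puri \cite{HP} identify the late records with those of an i.i.d.\ sequence, under summability and decay conditions on the covariance. Falk, Khorrami Chokami and Padoan \cite{FKP} express record probabilities as orthant probabilities, and find their asymptotics when distant extremes are nearly independent. Basrak, Planini\'c and Soulier \cite{BPS} obtain limits of record times from convergence of the point process of extremes.

For the maximum itself the effect of slow decay is known. The i.i.d.\ limit law holds if the correlations satisfy $r_k\log k\to0$ (Berman \cite{Be}), and changes when $r_k\log k$ has a positive limit (Mittal and Ylvisaker \cite{MY}; see \cite{LM} for recent work on slower decay).

Our main result, Theorems \ref{main} and \ref{sharp}, gives the best possible bounds on $N_n/\log n$ in terms of $\sigma$. It assumes neither stationarity nor decay of correlations. Although dependence cannot raise the maximum to first order, it can raise the number of records. Section 4 proves R\'enyi's strong law for non-deterministic stationary Gaussian sequences with $r_k\to0$ at any rate. It also shows that, for such sequences, his central limit theorem survives well beyond Berman's condition and first changes when $r_k$ is of order $1/\sqrt{\log k}$.

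\section{General formulas}

Throughout, $X_1,X_2,\dots$ are jointly Gaussian with mean $0$ and variance $1$. The record times are $1=T_1<T_2<\cdots$, and
\[
b_n=\sqrt{2\log n},\qquad m_n=\E M_n,\qquad \Delta_k=M_k-M_{k-1}.
\]
Sums involving $\Delta_k$ run over $2\le k\le n$. Since $X_k=M_k$ whenever $\Delta_k>0$,
\begin{equation}\label{square}
\sum\Delta_kX_k=\tfrac12(M_n^2-X_1^2)+\tfrac12\sum\Delta_k^2 .
\end{equation}
We use the standard bounds
\begin{equation}\label{conc}
0\le m_n\le b_n,\qquad \Pr\{|M_n-m_n|>t\}\le2e^{-t^2/2}.
\end{equation}
They give $\|M_n\|_p=O(b_n)$ for each $p<\infty$.

Let $\F_k$ be generated by $X_1,\dots,X_k$ and a fixed, possibly empty, family of centred variables jointly Gaussian with the sequence. Write
\[
X_k=E_k+\sigma_kZ_k,\qquad E_k=\E(X_k\mid\F_{k-1}),
\]
where $Z_k$ is standard normal and independent of $\F_{k-1}$. The innovation condition is
\begin{equation}\label{A}
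\sigma_k\ge\sigma>0\quad\text{for all }k .
\end{equation}
It holds, with the empty family, if every finite covariance matrix of the sequence has least eigenvalue at least $\sigma^2$. Under \eqref{A} put
\[
\sigma=\cos\theta,\qquad \tau=\sin\theta,\qquad \kappa=\tan\theta,\qquad W_k=Z_k/\sigma_k-X_k ,
\]
with $0\le\theta<\pi/2$. Then $\Cov(W_k,X_k)=0$ and $\Var W_k=\sigma_k^{-2}-1\le\kappa^2$.

The first theorem collects known facts about the growth of the maximum.

\begin{thm}\label{growth}
If $m_n\to\infty$, then almost surely
\[
M_n\sim m_n,\qquad \max_{k\le n}\Delta_k=o(m_n),\qquad \sum\Delta_k^2=o(m_n^2).
\]
Under \eqref{A}, $\liminf m_n/b_n\ge\sigma$.
\end{thm}

\begin{proof}
We have $0\le m_n-m_{n-1}\le\E(X_n-X_1)^+<1$. So the integers
\begin{equation}\label{nj}
n_j=\min\{n:m_n\ge j\}
\end{equation}
satisfy $j\le m_{n_j}<j+1$. By \eqref{conc} and the Borel--Cantelli lemma, $M_{n_j}\sim j$. Monotonicity gives $M_n\sim m_n$. Hence $\Delta_n=o(m_n)$, and the other two relations follow.

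For the last assertion we use Hartigan's argument \cite[proof of Theorem 3.4]{Har}. The event that $k$ is the last index up to $n$ with $\sigma_kZ_k\ge u$ is independent of $E_k$, and $\Pr\{E_k\ge0\}\ge\frac12$. Therefore
\[
\Pr\{M_n\ge u\}\ge\tfrac12\Pr\Big\{\max_{k\le n}\sigma_kZ_k\ge u\Big\}.
\]
For $u=(1-\epsilon)\sigma b_n$ the right side tends to $\frac12$, so \eqref{conc} gives $m_n\ge u-O(1)$.
\end{proof}

Integration by parts turns a weighted sum of the jumps $\Delta_k$ into a weighted count of the records.

\begin{thm}\label{parts}
Suppose no two of $X_1,\dots,X_n$ have correlation $1$. Let $V_2,\dots,V_n$ be centred and jointly Gaussian with them, let $v(s,k)=\Cov(X_s,V_k)$, and put
\[
A_{ij}=v(T_i,T_j)-v(T_{i-1},T_j),\qquad 2\le i,j\le N_n .
\]
Then $\Gamma_n=\sum\Delta_kV_k-\sum_jA_{jj}$ has mean zero, and
\begin{equation}\label{var}
\E\Gamma_n^2=\E\sum_{k,l}\Delta_k\Delta_l\Cov(V_k,V_l)+\E\sum_{i,j}A_{ij}A_{ji}.
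\end{equation}
\end{thm}

\begin{proof}
Let $\xi$ be standard normal in $\mathbb R^d$, and let $u:\mathbb R^d\to\mathbb R^d$ be Lipschitz with Jacobian matrix $J$. The Gaussian divergence formula \cite[Proposition 1.3.1]{Nu} says that $\langle u(\xi),\xi\rangle-\tr J(\xi)$ has mean zero and variance $\E|u(\xi)|^2+\E\tr(J(\xi)^2)$.

Write $X_k=\langle\mathbf x_k,\xi\rangle$ and $V_k=\langle\mathbf v_k,\xi\rangle$, and take the Lipschitz map $u=\sum\Delta_k\mathbf v_k$. Off finitely many hyperplanes the record times are locally constant, and there
\[
J=\sum_{j=2}^{N_n}\mathbf v_{T_j}(\mathbf x_{T_j}-\mathbf x_{T_{j-1}})' .
\]
Thus $\tr J=\sum_jA_{jj}$ and $\tr(J^2)=\sum_{i,j}A_{ij}A_{ji}$.
\end{proof}

With the innovations as weights, $\Gamma_n$ is a martingale. Martingales comparing a record count with a function of the maximum are used for i.i.d.\ sequences in \cite{GLS}.

\begin{thm}\label{mart}
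Assume \eqref{A}. Put $S_n=\sum\Delta_kZ_k/\sigma_k$ and $D_n=S_n-(N_n-1)$. Then $D_n$ is a martingale, $\|N_n\|_4=O(\log n)$, and $D_n=o(\log n)$ almost surely. Consequently, almost surely,
\begin{equation}\label{count}
N_n=\tfrac12M_n^2+\sum\Delta_kW_k+o(\log n).
\end{equation}
\end{thm}

\begin{proof}
Let $t_k=(M_{k-1}-E_k)/\sigma_k$, which is $\F_{k-1}$-measurable. The increment of $D_n$ at time $k$ is $d_k=\zeta_k-I_k$, where
\[
\zeta_k=\Delta_kZ_k/\sigma_k=Z_k(Z_k-t_k)^+,\qquad I_k=1\{Z_k>t_k\}.
\]
The divergence formula in one dimension, with $u(z)=(z-t_k)^+$, gives
\begin{equation}\label{cond}
\E(d_k\mid\F_{k-1})=0,\qquad \E(d_k^2\mid\F_{k-1})=p_k+e_k,
\end{equation}
where $p_k=\E(I_k\mid\F_{k-1})$ and $e_k=\sigma_k^{-2}\E(\Delta_k^2\mid\F_{k-1})$.

Now $\sum|\zeta_k|\le\sigma^{-1}(M_n-X_1)\max_{k\le n}|Z_k|$, whose $L^4$ norm is $O(\log n)$. Hence $\E N_n=1+\E S_n=O(\log n)$. Since $\sum\Delta_k^2\le(M_n-X_1)^2$, \eqref{cond} gives $\E D_n^2=O(\log n)$. It follows that $\|N_n\|_2=O(\log n)$. By Burkholder's inequality,
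\[
\|D_n\|_4\le C\Big\|\sum|\zeta_k|+N_n^{1/2}\Big\|_4=O(\log n),
\]
so $\|N_n\|_4=O(\log n)$. By Doob's inequality,
\[
\Pr\Big\{\max_{\log n\le2^j}|D_n|>\epsilon2^j\Big\}=O(2^{-j}),
\]
so $D_n=o(\log n)$ almost surely. Finally, $S_n=\sum\Delta_kX_k+\sum\Delta_kW_k$, and \eqref{count} follows from \eqref{square} and Theorem \ref{growth}.
\end{proof}

\section{Record bounds}

By \eqref{count} we must bound $W_k$ at record times. A union bound suffices from above. The bound from below comes from the next theorem, which shows that subtracting $hW_k$ from each $X_k$ can raise the level of the maximum only by a factor $1+O(h^2)$. The proof uses a device from the theory of tangent sequences \cite{Hi}, and splits a Gaussian vector into two independent copies, as in the study of near maxima in \cite{DEZ}.

\begin{thm}\label{compare}
Assume \eqref{A}. Let $h>0$ be small enough that $\alpha=(1+h^2\kappa^2)^{1/2}\le1+h$. Then for all $n$ and all real $u$,
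\[
\Pr\Big\{\max_{k\le n}(X_k-hW_k)>\alpha u\Big\}\le8\Pr\{M_n>u\}.
\]
\end{thm}

\begin{proof}
For events $B_k\in\F_k$, $1\le k\le n$, let $B$ be their union, and let $q_k=\Pr(B_k\mid\F_{k-1})$ and $Q_k=q_1+\dots+q_k$. We first show that
\begin{equation}\label{tangent}
\tfrac12\Pr B\le\E\min(1,Q_n)\le2\Pr B .
\end{equation}
Since $Q_k$ is $\F_{k-1}$-measurable,
\[
\Pr B\le\Pr\{Q_n>1\}+\E\sum_kq_k1\{Q_k\le1\},
\]
and each of the two terms is at most $\E\min(1,Q_n)$. In the other direction,
\[
\min(1,Q_n)\le1_B+\sum_kq_k1\{\text{none of }B_1,\dots,B_{k-1}\text{ occurs}\},
\]
and the sum has expectation $\Pr B$. This proves \eqref{tangent}.

Put $X_k^*=X_k-hW_k$. Then $\Var X_k^*\le\alpha^2$, and
\[
X_k^*=(1+h)E_k+c_kZ_k,\qquad c_k=(1+h)\sigma_k-h/\sigma_k .
\]
Let $Z$ be standard normal and $g_k(x)=\Pr\{x+c_kZ>\alpha u\}$. Let $(E_k')$ be an independent copy of the vector $(E_k)$, and let $\beta^2=(1+h)^2-\alpha^2$. The vectors $((1+h)E_k)$ and $(\alpha E_k+\beta E_k')$ have the same law. By \eqref{tangent}, and then Jensen's inequality in $(E_k')$,
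\begin{align*}
\Pr\Big\{\max_{k\le n}X_k^*>\alpha u\Big\}
&\le2\E\min\Big(1,\sum_kg_k(\alpha E_k+\beta E_k')\Big)\\
&\le2\E\min\Big(1,\sum_k\bar g_k(E_k)\Big).
\end{align*}
Here $\bar g_k(x)=\Pr\{\alpha x+s_kZ>\alpha u\}$, with
\[
s_k^2=\beta^2(1-\sigma_k^2)+c_k^2=\Var X_k^*-\alpha^2(1-\sigma_k^2)\le\alpha^2\sigma_k^2 .
\]
If $x\le u$, this gives $\bar g_k(x)\le\Pr\{x+\sigma_kZ>u\}$. If $x>u$, the last probability exceeds $\frac12$. In both cases $\bar g_k(E_k)\le2\Pr(X_k>u\mid\F_{k-1})$. Now apply the right side of \eqref{tangent} to the events $\{X_k>u\}$.
\end{proof}

\begin{thm}\label{main}
Assume \eqref{A}, and let $\mu=\liminf m_n/b_n$, so that $\sigma\le\mu\le1$. Then, almost surely,
\[
\mu^2\le\liminf\frac{N_n}{\log n}\le\limsup\frac{N_n}{\log n}\le1+\kappa\arccos\mu .
\]
In particular both limits lie in $[\sigma^2,\,1+\theta\tan\theta]$, and $N_n/\log n\to1$ if $m_n\sim b_n$.
\end{thm}

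\begin{proof}
For the lower bound, apply Theorem \ref{compare} with $n=n_j$ from \eqref{nj} and $u=(1+\epsilon)j$. By \eqref{conc} the resulting probabilities are summable in $j$. Since $m_k\ge j-1$ for $n_{j-1}<k\le n_j$, and $\epsilon>0$ is arbitrary,
\[
\limsup_k\,(X_k-hW_k)/m_k\le\alpha\quad\text{almost surely}.
\]
Along the record times $X_k=M_k\sim m_k$, so along these times
\[
\liminf W_k/X_k\ge-(\alpha-1)/h\ge-h\kappa^2/2 .
\]
Let $h\to0$. Since $\sum\Delta_kX_k\sim\frac12M_n^2$, we obtain $\sum\Delta_kW_k\ge-o(M_n^2)$. The lower bound follows from \eqref{count}.

For the upper bound we may assume $\kappa>0$, since otherwise $W_k=0$. The variable $X_k^2+W_k^2/\kappa^2$ is stochastically at most $\chi^2_2$. So for $0<\epsilon<1$, almost surely,
\begin{equation}\label{disc}
X_k^2+W_k^2/\kappa^2\le(1+\epsilon)^2b_k^2\quad\text{for all large }k .
\end{equation}
At large record times we also have $X_k\ge(1-\epsilon)\mu b_k$. Put
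\[
R=(1+\epsilon)b_n,\qquad \omega=\arccos\frac{(1-\epsilon)\mu}{1+\epsilon}<\frac\pi2 .
\]
Thus, apart from a finite set of times not depending on $n$, each record time $k\le n$ gives a point $(X_k,|W_k|/\kappa)$ in the circular sector of radius $R$ between the angles $0$ and $\omega$. That is, $|W_k|\le\kappa Rf_\omega(M_k/R)$, where
\[
f_\omega(x)=\min\big(x\tan\omega,\sqrt{1-x^2}\big),\qquad \int_0^1f_\omega(x)\,dx=\frac\omega2 .
\]
By Theorem \ref{growth} the spacings of the points $M_k/R$ tend to zero uniformly. Bounding by a Riemann sum,
\[
\sum\Delta_kW_k\le\kappa R^2\big(\omega/2+o(1)\big).
\]
Substitute in \eqref{count}, use $\frac12M_n^2\le(1+o(1))\log n$, and let $\epsilon\to0$.
\end{proof}

For example, if at least half the variance of each term is new, every limit point of $N_n/\log n$ lies between $1/2$ and $1+\pi/4$. The constants cannot be improved, even under an eigenvalue condition.

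\begin{thm}\label{sharp}
Let $0<\sigma<1$. Among sequences whose finite covariance matrices all have least eigenvalue at least $\sigma^2$, there is one with $N_n/\log n\to\sigma^2$ almost surely, and one with $\limsup N_n/\log n=1+\theta\tan\theta$ almost surely.
\end{thm}

\begin{proof}
All variables called $Y$ or $Z$ below are independent standard normals. Each $X_k$ will contain its own $Z_k$ with coefficient at least $\sigma$, which gives the eigenvalue condition. Recall that $\max_{k\le n}Z_k=b_n+o(1)$ almost surely.

For the first sequence, choose a set $H$ of positive integers such that $H_n=H\cap[1,n]$ has size $|H_n|\sim n^{\sigma^2}\exp((\log n)^{3/4})$. Put $X_k=Z_k$ for $k\in H$, and $X_k=\tau Y+\sigma Z_k$ otherwise. Since $b_{|H_n|}-\sigma b_n\to\infty$, the maximum $M_n$ is attained in $H$ for all large $n$. The records are then eventually those of an i.i.d.\ subsequence, and R\'enyi's law gives $N_n\sim\log|H_n|\sim\sigma^2\log n$.

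The second sequence is built from blocks. A block of length $l$ and angle $\phi\in[0,\theta]$ is divided into $\lceil l^{\sin^2\phi}\rceil$ groups whose sizes differ by at most one. Each group has its own $Y$, and $X_k=\tau Y+\sigma Z_k$ within the group. As $l\to\infty$, the largest $Y$ in the block is $(\sin\phi+o_p(1))b_l$. The largest $X_k$ in the corresponding group is
\[
(\tau\sin\phi+\sigma\cos\phi+o_p(1))\,b_l=(\cos(\theta-\phi)+o_p(1))\,b_l .
\]

Stage $j$ of the sequence consists of $j+1$ blocks of length $l_j$, with angles $\phi_i=i\theta/j$, $i=0,\dots,j$, in that order. Let $L_j$ be the total length of the first $j$ stages, and write $b=b_{l_j}$. Choose $l_j$ growing so fast that $\log L_{j-1}=o(\log l_j)$ and $\log L_j\sim\log l_j$. Choose it also so large that, with probability at least $1-2^{-j}$, every block $i$ of stage $j$ satisfies
\begin{equation}\label{block}
\max Y\le(\sin\phi_i+1/j)\,b,\qquad \max X_k\ge(\cos(\theta-\phi_i)-1/j)\,b .
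\end{equation}
Almost surely \eqref{block} holds for all large $j$.

Define a nondecreasing, uniformly continuous function $y$ by $y(x)=0$ for $x\le\sigma$, $y(x)=\tau$ for $x\ge1$, and
\[
y(x)=\tau x-\sigma\sqrt{1-x^2}\quad\text{for }\sigma\le x\le1 .
\]
Then $y(\cos(\theta-\phi))=\sin\phi$ for $0\le\phi\le\theta$. A record $X_k=xb$ in block $i\ge1$ exceeds the maximum of block $i-1$, so $y(x)\ge\sin\phi_i-o(1)$. By \eqref{block}, its group variable satisfies $Y\le(y(x)+o(1))b$. The same bound holds in block $0$, and the errors are uniform over the stage.

Include all the $Y$'s in $\F_0$. The $Z_k$ are then the innovations, with $\sigma_k=\sigma$. At a record $X_k=xb$ of stage $j$,
\[
\frac{Z_k}{\sigma}=\frac{X_k-\tau Y}{\sigma^2}\ge\Big(\frac{x-\tau y(x)}{\sigma^2}-o(1)\Big)b .
\]
On $[0,1]$ we have $(x-\tau y(x))/\sigma^2=x+\kappa f_\theta(x)$. By \eqref{block} and Theorem \ref{growth}, the maximum rises during stage $j$ from $o(b)$ to $(1+o(1))b$, in steps of size $o(b)$. Hence
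\begin{align*}
S_{L_j}-S_{L_{j-1}}&\ge b^2\Big(\int_0^1(x+\kappa f_\theta(x))\,dx-o(1)\Big)\\
&=(1+\kappa\theta-o(1))\log L_j .
\end{align*}
Theorem \ref{mart} gives the same lower bound for $N_{L_j}$, and Theorem \ref{main} gives the matching upper bound.
\end{proof}

\section{Application to stationary Gaussian sequences}

Now let $X_k$, $k\in\mathbb Z$, be stationary, with correlations $r_k=r(k)\to0$. Records are still counted from time $1$. We have $r^*=\sup_{k\ge1}|r_k|<1$, because $|r_k|=1$ would force $|r_{jk}|=1$ for all $j$. By Pickands \cite{Pi}, $M_n/b_n\to1$ in probability, so $m_n\sim b_n$ by \eqref{conc}.

The sequence is non-deterministic if $\sigma^2=\Var(X_0\mid X_{-1},X_{-2},\dots)>0$. In that case we let $\F_k$ be generated by all $X_i$, $i\le k$, and \eqref{A} holds with $\sigma_k=\sigma$. Every purely non-deterministic sequence has both $\sigma>0$ and $r_k\to0$.

We first show that consecutive records are far apart.

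\begin{thm}\label{gaps}
Let the sequence be stationary with $r_k\to0$, and let $0<\delta<1$. Let $K$ be the supremum of the record times $T_j$ with $T_j-T_{j-1}<T_j^{1-\delta}$, or $1$ if there are none. Then $\Pr\{K>n\}=O(n^{-c})$ for some $c>0$.
\end{thm}

\begin{proof}
For sufficiently small $\epsilon>0$ there is $c>0$ with
\begin{equation}\label{short}
n\sum_{1\le g\le2n^{1-\delta}}\exp\Big(-\frac{(1-\epsilon)^2b_n^2}{1+\max(|r_g|,\epsilon)}\Big)=O(n^{-c}).
\end{equation}
Indeed, the finitely many terms with $|r_g|>\epsilon$ contribute $O(n^{1-2(1-\epsilon)^2/(1+r^*)})$, and the others contribute $O(n^{2-\delta-2(1-\epsilon)^2/(1+\epsilon)})$.

Suppose that $n$ is large and that one of the record times defining $K$ lies in $(n,2n]$. The preceding record time then exceeds $n/2$. So either $M_{\lfloor n/2\rfloor}<(1-\epsilon)b_n$, or two of $X_1,\dots,X_{2n}$, at a lag $g\le2n^{1-\delta}$, have sum at least $2(1-\epsilon)b_n$. The first event has polynomially small probability by \eqref{conc}. So has the second, by \eqref{short} and the bound $\Pr\{X_0+X_g\ge2u\}\le\exp(-u^2/(1+r_g))$ for $u\ge0$. Sum over dyadic intervals.
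\end{proof}

\begin{thm}\label{lln}
Let the sequence be stationary with $r_k\to0$. Then $N_n/\log n\to1$ in probability. If the sequence is also non-deterministic, the convergence is almost sure.
\end{thm}

\begin{proof}
The second assertion is Theorem \ref{main} with $\mu=1$.

For the first, apply Theorem \ref{parts} with $V_k=X_k$. Here $A_{jj}=1-r(T_j-T_{j-1})\ge1-r^*$. Given $\eta>0$, choose $g$ with $|r_k|\le\eta$ for $k\ge g$. Then $|A_{ij}|\le2\eta$ when $|i-j|>g$, and $|A_{ij}|\le2$ always. By \eqref{var},
\[
\E\Gamma_n^2\le\E(M_n-X_1)^2+4\eta^2\E N_n^2+4(2g+1)\E N_n .
\]
Hence $\|\Gamma_n\|_2\le O(b_n)+3\eta\|N_n\|_2+C_\eta$. Also
\[
(1-r^*)(N_n-1)\le\sum_jA_{jj}=\sum\Delta_kX_k-\Gamma_n ,
\]
and $\|\sum\Delta_kX_k\|_2=O(\log n)$. Taking $3\eta<1-r^*$ shows that $\|N_n\|_2=O(\log n)$. Letting $\eta\to0$ then shows that $\|\Gamma_n\|_2=o(\log n)$.

By \eqref{square} and Theorem \ref{growth}, $\sum_jA_{jj}/\log n\to1$ in probability. By Theorem \ref{gaps}, $A_{jj}\to1$ almost surely, so $\sum_jA_{jj}\sim N_n$.
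\end{proof}

The rate at which the correlations decay appears in the next term.

\begin{thm}\label{clt}
Let the sequence be stationary and non-deterministic, with
\[
r_k(\log k)^a\to\gamma,\qquad 0<a\le\tfrac12,\quad 0\le\gamma<\infty .
\]
If $a=\frac12$, then
\[
\frac{N_n-\log n}{\sqrt{\log n}}\to N(\gamma,1)\quad\text{in distribution}.
\]
If $a<\frac12$, then
\[
\frac{N_n-\log n}{(\log n)^{1-a}}\to\frac{a\gamma}{1-a}\quad\text{in probability}.
\]
\end{thm}

\begin{proof}
Write $\ell=\log n$, and keep the notation of the proof of Theorem \ref{mart}. By \eqref{square},
\begin{equation}\label{four}
N_n=1-\tfrac12X_1^2-D_n+\tfrac12\sum\Delta_k^2+\tfrac12M_n^2+\sum\Delta_kW_k .
\end{equation}
We treat the last four terms in turn. The variables $\ell^{-1}\sum\Delta_k^2$ are bounded in $L^2$ and tend to zero almost surely, so
\begin{equation}\label{ui}
\E\sum\Delta_k^2=o(\ell).
\end{equation}

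\emph{The martingale.} By L\'evy's conditional Borel--Cantelli lemma and Theorem \ref{lln}, $\sum_{k\le n}p_k\sim N_n\sim\ell$ almost surely. By \eqref{ui}, $\sum_{k\le n}e_k=o_p(\ell)$. So the conditional variances in \eqref{cond} sum to $\ell+o_p(\ell)$.

If $t_k<0$, then $e_k\ge\frac12\ge p_k/2$. These indices therefore contribute only $o_p(\ell)$ to that sum. If $t_k\ge0$, then $0\le\zeta_k\le(Z_k^2-t_k^2)I_k$. Since $e^{x^2/2}\Pr\{Z>x\}$ decreases for $x\ge0$,
\begin{equation}\label{tail}
\Pr(\zeta_k>z\mid\F_{k-1})\le p_ke^{-z/2}\qquad(z\ge0,\ t_k\ge0).
\end{equation}
Thus $\E(d_k^4\mid\F_{k-1})\le Cp_k$ when $t_k\ge0$. Combining the two cases, for each $\epsilon>0$,
\[
\ell^{-1}\sum_{k\le n}\E\big(d_k^2\,1\{|d_k|>\epsilon\sqrt\ell\}\mid\F_{k-1}\big)\to0\quad\text{in probability}.
\]
This and the convergence of the conditional variances are the hypotheses of the martingale central limit theorem \cite[Corollary 3.1]{HH}. Hence
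\begin{equation}\label{one}
D_n/\sqrt\ell\to N(0,1)\quad\text{in distribution}.
\end{equation}

\emph{The squared jumps.} Along the record times $X_k\sim b_k$, so \eqref{disc} gives $W_k=o(b_k)$, that is, $Z_k/\sigma\sim b_k$. Along these times, therefore, $\zeta_k\sim b_k\Delta_k$, and $t_k=Z_k-\Delta_k/\sigma$ is eventually positive. By \eqref{tail},
\[
\sum_{k\ge3}\Pr\{t_k\ge0,\ \zeta_k>4\log\log k\}\le\sum_{k\ge3}\frac{\E p_k}{(\log k)^2}.
\]
The series converges because $\sum_{k\le n}\E p_k=O(\log n)$. So $\Delta_k\to0$ almost surely. As $\sum\Delta_k=M_n-X_1\sim b_n$,
\begin{equation}\label{two}
\sum\Delta_k^2=o(\sqrt\ell)\quad\text{almost surely}.
\end{equation}

\emph{The maximum.} As in \cite{MY}, we compare with equally correlated variables. Let $X$ and $X'$ be centred unit Gaussian vectors with correlations $r_{ij}$ and $r'_{ij}$, and suppose that $\bar r_{ij}=\max(|r_{ij}|,|r'_{ij}|)\le\bar r<1$ for $i<j$. The normal comparison lemma \cite[Theorem 4.2.1]{LLR} gives
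\[
\Pr\{\max X_i\le u\}-\Pr\{\max X_i'\le u\}\le C_{\bar r}\sum_{i<j}(r_{ij}-r'_{ij})^+e^{-u^2/(1+\bar r_{ij})}.
\]
Let $M_n'$ be the maximum of $n$ unit Gaussians with common correlation $\rho=\gamma'\ell^{-a}$, where $\gamma'\ge0$. Writing them as $\sqrt\rho\,Y+\sqrt{1-\rho}\,Z_k$ gives $M_n'=\sqrt{1-\rho}\,b_n+o_p(1)$, so
\[
\tfrac12(M_n')^2=\ell-\gamma'\ell^{1-a}+o_p(\sqrt\ell).
\]

If $\gamma'>\gamma$, choose $\delta$ with $\gamma(1-\delta)^{-a}<\gamma'$. For large $n$ we have $r_g\le\rho$ whenever $n^{1-\delta}\le g\le n$. The comparison lemma and \eqref{short} then give
\[
\Pr\{M_n\le u\}\le\Pr\{M_n'\le u\}+o(1),\quad\text{uniformly in }u\ge(1-\epsilon)b_n .
\]
If $0\le\gamma'<\gamma$, then for large $n$ we have $r_g\ge\rho$ whenever $\sqrt n\le g\le n$, and the same inequality holds with $M_n$ and $M_n'$ exchanged. When $\gamma=0$ we replace this second comparison by the union bound $\Pr\{M_n>b_n\}\to0$. Letting $\gamma'\to\gamma$, we obtain
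\begin{equation}\label{three}
\tfrac12M_n^2=\ell-\gamma\ell^{1-a}+o_p(\ell^{1-a}).
\end{equation}

\emph{The remaining sum.} Let $\psi_g=\psi(g)=\Cov(X_g,Z_0)/\sigma$ be the Wold coefficients. Then $\psi_g=0$ for $g<0$, $\psi_0=1$, and $\sum_g\psi_g^2\le\sigma^{-2}$ by Bessel's inequality. Apply Theorem \ref{parts} with $V_k=W_k$. Here
\[
v(s,k)=\psi_{s-k}-r_{s-k},\qquad A_{jj}=r(T_j-T_{j-1}).
\]
By Theorems \ref{gaps} and \ref{lln}, $\log(T_j-T_{j-1})\sim\log T_j\sim j$ almost surely. Hence $A_{jj}=(\gamma+o(1))j^{-a}$, and
\begin{equation}\label{diag}
\sum_{j=2}^{N_n}A_{jj}=\Big(\frac\gamma{1-a}+o(1)\Big)\ell^{1-a}\quad\text{almost surely}.
\end{equation}
We show that $\E\Gamma_n^2=o(\ell^{2-2a})$. Note that $2-2a\ge1$.

For $k\ne l$, $\Cov(W_k,W_l)=r_{k-l}-\psi_{|k-l|}$, which tends to zero as $|k-l|\to\infty$. So for each $\eta>0$ the first sum in \eqref{var} is at most $\eta(M_n-X_1)^2+C_\eta\sum\Delta_k^2$. By \eqref{ui} its expectation is $o(\ell)$. In the second sum, $\ell^{-1}\sum_jA_{jj}^2$ tends to zero almost surely and is at most $N_n/\ell$, which is bounded in $L^2$. So the diagonal terms also contribute $o(\ell)$.

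For the other terms, fix $0<\eta<1$. Take $K$ from Theorem \ref{gaps} with $\delta$ small, and replace it by its maximum with a large constant. If $1\le i<j$ and $T_j>K$, then $T_j^{1-\delta}\le T_j-T_i\le T_j$, so these choices can be made to ensure that
\begin{equation}\label{flat}
\big|r(T_j-T_i)(\log T_j)^a-\gamma\big|\le\eta .
\end{equation}
Splitting according to the dyadic size of $K$, Theorems \ref{mart} and \ref{gaps} and the Cauchy--Schwarz inequality give $\E N_K^2<\infty$. Put
\[
G_n=\sum_{j=2}^{N_n}j\,(\log T_j)^{-2a}.
\]
By Theorem \ref{mart}, the terms with $2^{s-1}<\log T_j\le2^s$ have total expectation $O(2^{(2-2a)s})$. Hence $\E G_n=O(\ell^{2-2a})$.

For $i<j$ we have $A_{ij}=r(T_j-T_{i-1})-r(T_j-T_i)$. By \eqref{flat},
\[
\sum_{i<j}A_{ij}^2\le4N_K^2+4\eta^2G_n .
\]
As $\eta$ is arbitrary, the left side has expectation $o(\ell^{2-2a})$. For the transposed entries, note that $v(k,k)=0$ and that the lags $T_j-T_i$ are distinct for fixed $j$. Therefore
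\[
\sum_{i<j}A_{ji}^2\le4\sum_{i<j}v(T_j,T_i)^2\le8\sigma^{-2}N_n+8N_K^2+8(\gamma+1)^2G_n ,
\]
which has expectation $O(\ell^{2-2a})$. The Cauchy--Schwarz inequality gives $\E\sum_{i<j}|A_{ij}A_{ji}|=o(\ell^{2-2a})$. This proves the bound on $\E\Gamma_n^2$, and with \eqref{diag} it yields
\begin{equation}\label{last}
\sum\Delta_kW_k=\frac\gamma{1-a}\,\ell^{1-a}+o_p(\ell^{1-a}).
\end{equation}

Substituting \eqref{two}, \eqref{three} and \eqref{last} in \eqref{four},
\[
N_n=\ell+\frac{a\gamma}{1-a}\,\ell^{1-a}-D_n+o_p(\ell^{1-a}).
\]
Both assertions now follow from \eqref{one}.
\end{proof}

Every pair $(a,\gamma)$ in Theorem \ref{clt} occurs for a purely non-deterministic sequence. Choose $k_0>1$ with $\gamma(\log k_0)^{-a}<1$. The sequence $\gamma(\log(|k|+k_0))^{-a}$ is convex and decreases to zero for $k\ge0$, so it is a covariance with a spectral density. Adding white noise to make the variance $1$ bounds the density away from zero.

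Thus, among non-deterministic stationary Gaussian sequences, the condition $r_k=o(1/\sqrt{\log k})$ suffices for R\'enyi's central limit theorem with its usual centring, and $o$ cannot be replaced by $O$. For deterministic sequences with $r_k\to0$ we have proved only the convergence in probability in Theorem \ref{lln}.

\end{document}
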